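# Data Augmentation Recovers the Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A classifier that can label any excerpt of a document must know something about how documents continue. We determine how much it knows when the excerpts are produced by Lévy thinning. For Gaussian feature noising and almost every finite set of topics, in any dimension, the class probabilities of the pseudo-examples determine the data distribution, apart from directions of independent noise. For dropout with $K$ classes, documents of $N$ words and a dictionary of size $d$, they generically determine a fraction $\min\{1,(K-1)N/d\}$ of its degrees of freedom. When the distribution is determined, a discriminative estimator built from pseudo-examples comes arbitrarily close to the Cramér–Rao bound of the generative model. Thinning can therefore remove the entire efficiency gap between discriminative and generative classification.*

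## 1 Introduction

A discriminative classifier models the label $Y$ given the input $X$ and says nothing about the law of $X$. This protects it from mistaken assumptions about the inputs, but it also discards information. Even for two Gaussian classes, the efficiency of logistic regression relative to the generative maximum likelihood estimator (MLE) tends to zero as the classes move apart (Efron, 1975).

Wager, Fithian and Liang (2016) proposed to recover some of this information by data augmentation. In their model, the class selects a topic $\theta$, the topic drives a Lévy process $(A_t)$, and the input is $X=A_T$. A pseudo-example $\tilde X=A_{\alpha T}$ can then be drawn from $X$ without knowing $\theta$. For Brownian motion this *Lévy thinning* is Gaussian feature noising, and for Poisson processes it is dropout. The learner only fits class probabilities to pseudo-examples, so the generative structure reaches it as a collection of hints.

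How much do these hints contain? For linear classifiers, Wager et al. (2016) relate the limit $\alpha\to0$ to a simple generative classifier such as naive Bayes. Their model, however, allows many topics per class and a nonlinear Bayes rule. In this paper we ask what the best use of the pseudo-examples can achieve in that setting.

**From data augmentation back to generative modeling.** The function $\mathbb P[Y\mid X=x]$ alone puts no constraint on the law of $X$. The functions $\mathbb P[Y\mid\tilde X=x]$ at different stages of thinning are tied together, because the prediction from a short example is an average of the predictions from its possible continuations. The weights in this average come from the law of $X$.

With two classes, this gives one equation at each $x$, whereas the process can continue in $d$ directions. One might expect most of the generative model to remain hidden. We show that the equations at different points interact strongly enough to determine all of it.

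**Overview of results.** We first give an exact formula for the information lost by learning from pseudo-examples (Theorem 1). The loss is governed by the distributions that share the true class probabilities at every stage of thinning. Our main results identify these distributions.

For Gaussian noising, suppose that the true model has finitely many topics in general position. We show that any distribution with the same thinned class probabilities, whether or not it is a mixture, equals the true one up to independent noise in directions where the topics agree (Theorem 2). This holds for any number of topics, in any dimension, with as few as two classes. As a consequence, learning from pseudo-examples can be as efficient as the generative MLE (Corollary 3). We also give criteria that apply to arbitrary distributions (Theorem 4).

For dropout, we find the exact dimension of what remains hidden (Theorem 5). There is a sharp threshold at $(K-1)N=d$, from which point on a generic distribution is completely determined and no efficiency is lost.

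**Related work.** Efron (1975), Ng and Jordan (2002) and Liang and Jordan (2008) compare generative and discriminative estimators. Wager et al. (2014, 2016) show that thinning preserves the Bayes rule when all topics carry equal information; Theorem 2 supplies a converse. Chen, Dobriban and Lee (2020) quantify the variance reduction from augmenting by a group of symmetries, and Mallory, Huang and Austern (2025) study augmented logistic regression in high dimensions. Dharamshi et al. (2025) develop thinning as a tool for inference.

Classifiers trained to withstand perturbations have been observed to behave somewhat like generative models (Santurkar et al., 2019; Kaur et al., 2019). Other work extracts a density from a classifier by adding a generative loss (Grathwohl et al., 2020) or by using the noise level as the label (Yadin et al., 2024). The easy direction of Theorem 2 is close to the independence condition that Bradley et al. (2025) use to compose diffusion models. To our knowledge, it has not been shown before that the probabilities of an ordinary label determine the input distribution.

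Theorem 1 is an application of standard efficiency theory for moment restrictions (Hansen, 1982; Chamberlain, 1987; Chen and Santos, 2018). The proof of Theorem 5 uses ideas from generic rigidity (Lovász and Yemini, 1982). For two classes, its partition formula is essentially the known formula for the dimension of a Hadamard product of linear spaces (Bernstein, 2022). Its counting lemma is a relative of the hyperplane restriction theorem of Green (1989).

## 2 The Information in Pseudo-Examples

We start with a case that can be solved by hand, and then reduce the question of efficiency to one of identification.

### 2.1 Motivating Example: A Two-Word Dictionary

Take two classes and two words, and read a document in random order. Let $\eta(x)$ be the probability of class 1 after we have seen the counts $x$, and let $\pi(x)$ be the probability that the next word is word 1. Then
$$\eta(x)=\pi(x)\,\eta(x+e_1)+(1-\pi(x))\,\eta(x+e_2).$$
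Whenever the next word matters to the classifier, we can solve for
$$\pi(x)=\frac{\eta(x)-\eta(x+e_2)}{\eta(x+e_1)-\eta(x+e_2)}.$$
A classifier of excerpts thus tells us how to generate documents. With $d$ words and $K$ classes, the same reasoning gives only $K-1$ equations for $d-1$ unknowns, so a different argument is needed when $K<d$.

### 2.2 Compatible Distributions

In the model of Wager et al. (2016), $A_t$ given $\theta$ has density $\exp[\theta\cdot x-t\psi(\theta)]\,h^{(t)}(x)$. Thinning at level $\alpha$ draws $\tilde X$ from the density
$$\frac{h^{(\alpha T)}(\tilde x)\,h^{((1-\alpha)T)}(X-\tilde x)}{h^{(T)}(X)}. \tag{1}$$
This rule can be applied whatever the law of $X$ may be. For a finite signed measure $Q$ on pairs $(X,Y)$, write $Q^\alpha$ for the induced measure on $(\tilde X,Y)$.

Let $P$ be the true law, with $K\ge2$ classes, and put $\eta^\alpha_y(x)=P^\alpha[Y=y\mid\tilde X=x]$. This is the target of a classifier trained on pseudo-examples. Fix a nonempty countable set $\mathcal A\subset(0,1)$ of thinning levels. We call $Q$ *compatible* with $P$ if
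$$Q^\alpha(dx,y)=\eta^\alpha_y(x)\,Q^\alpha(dx)\qquad\text{for all }y\text{ and all }\alpha\in\mathcal A. \tag{2}$$
The compatible measures form a linear space $\mathcal C(P)$ that contains $P$. Its probability measures are exactly the laws with the same thinned class probabilities as $P$. In particular, these probabilities determine $P$ if $\dim\mathcal C(P)=1$. We also write
$$\mathcal N=\{s\in L^2(P): sP\in\mathcal C(P)\}.$$

### 2.3 Learning with Thinned Residuals

Suppose that $P$ belongs to a generative model $\{P_\gamma\}$ that is differentiable in quadratic mean, with score $S$ and nonsingular Fisher information $I$. Suppose that the class probabilities $\eta^\alpha(x;\beta)$ depend on $\gamma$ through a smooth parameter $\beta(\gamma)$ whose Jacobian $\dot\beta$ has full row rank. We assume that $\eta^\alpha(\tilde X;\beta)$ is continuously differentiable in $\beta$, with derivative locally bounded by a square-integrable variable. The efficient influence function and the Cramér–Rao bound for $\beta$ are
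$$\varphi=\dot\beta I^{-1}S,\qquad V=\operatorname{Cov}(\varphi)=\dot\beta I^{-1}\dot\beta^\top .$$

Enumerate the triples $(\alpha_j,B_j,y_j)$ consisting of a level in $\mathcal A$, a box with rational corners and a class. The *thinned residuals* are
$$r_j(\beta;X,Y)=\widetilde{\mathbb E}\Big[\mathbf 1\{\tilde X\in B_j\}\big(\mathbf 1\{Y=y_j\}-\eta^{\alpha_j}_{y_j}(\tilde X;\beta)\big)\Big],$$
where $\widetilde{\mathbb E}$ averages over pseudo-examples drawn from $X$ at level $\alpha_j$. Up to sign, $r_j$ is the derivative of the logistic loss on these pseudo-examples with respect to the weight of one extra feature.

> **Procedure 1: Classification with Thinned Residuals**
>
> Input: $n$ training examples, a model $\eta^\alpha(x;\beta)$ and an integer $J$.
>
> 1. Let $\bar r(\beta)$ be the training average of $r=(r_1,\dots,r_J)$, omitting linearly redundant entries.
> 2. Minimize $\|\bar r(\beta)\|^2$, and let $\hat\Omega$ be the sample covariance of $r$ at the minimizer.
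> 3. Return the minimizer $\hat\beta_J$ of $\bar r(\beta)^\top\hat\Omega^{-1}\bar r(\beta)$.

The procedure never evaluates a density for $X$. As with the MLE of a mixture, we take the consistent local minimizers. Put
$$G=\mathbb E[\partial_\beta r],\qquad \Omega=\operatorname{Cov}(r),\qquad \mathcal I_J=G^\top\Omega^{-1}G.$$
If $\mathcal I_J$ is invertible, then $\hat\beta_J$ has influence function $-\mathcal I_J^{-1}G^\top\Omega^{-1}r$ and asymptotic variance $\mathcal I_J^{-1}$ (Hansen, 1982).

**Theorem 1.** *Let $\Pi_{\mathcal N}$ be the orthogonal projection onto $\mathcal N$. As $J\to\infty$,*
$$\mathcal I_J\ \uparrow\ V^{-1}-V^{-1}\operatorname{Cov}(\Pi_{\mathcal N}\varphi)\,V^{-1}.$$
*In particular, the asymptotic variance of Procedure 1 tends to $V$ if and only if $\varphi\perp\mathcal N$.*

*Proof.* Each $r_j$ is bounded, and $\mathbb E_\gamma[r(\beta(\gamma))]=0$ for every $\gamma$. Differentiating gives $G\dot\beta=-\mathbb E[rS^\top]$, and therefore $GV=-\mathbb E[r\varphi^\top]$. It follows that
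$$\mathcal I_J=V^{-1}\operatorname{Cov}(\Pi_J\varphi)V^{-1},$$
where $\Pi_J$ projects onto the span of $r_1,\dots,r_J$.

The equation $\mathbb E[sr_j]=0$ says that $Q=sP$ satisfies (2) on the box $B_j$, for level $\alpha_j$ and class $y_j$. Hence $\mathcal N$ is the orthogonal complement of all the residuals, and $\Pi_J\varphi\to\varphi-\Pi_{\mathcal N}\varphi$ in $L^2$. ∎

When $\varphi\perp\mathcal N$, we say that thinning is *fully efficient*. Since $\varphi$ has mean zero, this holds in every generative model through $P$ if $\dim\mathcal C(P)=1$. It remains to find $\mathcal C(P)$.

## 3 Multivariate Brownian Motion

After whitening by the known covariance, the process is $A_t=t\theta+B_t$, with $B_t$ a standard Brownian motion in $\mathbb R^d$. Thinning draws $\tilde X$ from the normal law with mean $\alpha X$ and covariance $\alpha(1-\alpha)TI_d$. Throughout this section, $\mathcal A$ is dense in some open interval $(\alpha_-,\alpha_+)$, which may be arbitrarily short. We write $\mathcal T=(\alpha_-T,\alpha_+T)$.

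For a finite signed measure $Q$ and $t\in\mathcal T$, set
$$v_y(t,x)=\int\frac{h^{(T-t)}(z-x)}{h^{(T)}(z)}\,Q(dz,y).$$
By (1), $Q^{t/T}$ has density $h^{(t)}(x)v_y(t,x)$. The integrand has Gaussian decay in $z$. Thus $v_y$ is smooth, is entire in $x$, and satisfies $Hv_y=0$, where
$$H=\partial_t+\tfrac12\Delta .$$
Let $u_y$ be the same function for $P$, and let $u=\sum_yu_y$, so that $\eta_y=u_y/u$. If $Q$ is compatible, then by continuity there is one smooth function $w$ on $\mathcal T\times\mathbb R^d$ such that
$$v_y=u_yw\quad\text{and hence}\quad H(u_yw)=0\qquad\text{for all }y. \tag{3}$$
Convolution with a Gaussian is injective, so $w(t,\cdot)$ at any single time determines $Q$.

### 3.1 Finitely Many Topics

Suppose that there are $k$ topics $\theta_1,\dots,\theta_k$ with weights $c_i>0$, partitioned into nonempty sets $I_y$ according to their class. Then
$$u_y=\sum_{i\in I_y}c_if_i,\qquad f_i(t,x)=\exp\big(\theta_i\cdot x-t\|\theta_i\|^2/2\big).$$

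**Assumption 1 (general position).** For all $i\ne j$ and every nonzero $m\in\mathbb Z^k$ with $\sum_lm_l=0$,
$$(\theta_i-\theta_j)\cdot\sum_lm_l\theta_l\ne0 .$$

This excludes countably many algebraic hypersurfaces, so it holds for almost all topics. For $d\ge2$ it also holds for almost all topics on a sphere, which is the equal information setting of Wager et al. (2016). Indeed, the displayed expression is analytic on the product of spheres. It depends nontrivially on $\theta_l$ if $m_l\ne0$ for some $l\notin\{i,j\}$, and otherwise it is a nonzero multiple of $\|\theta_i-\theta_j\|^2$.

Let $L$ be the span of the differences $\theta_i-\theta_j$, and split $X=(X_\parallel,X_\perp)$ along $L$ and $L^\perp$. Under $P$, the part $X_\perp$ is Gaussian noise that is independent of $(X_\parallel,Y)$. Write $P_\parallel$ for the law of $(X_\parallel,Y)$.

**Theorem 2.** *Under Assumption 1, the compatible measures are exactly the products $P_\parallel\otimes R$, where $R$ is a finite signed measure on $L^\perp$. In particular, if the topics affinely span $\mathbb R^d$, no other distribution has the same thinned class probabilities as $P$.*

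The proof is given in Appendix A. Nothing is assumed about the competing distribution, not even that it has a density.

When the topics have equal norms, $\eta^\alpha$ does not depend on $\alpha$, which is the invariance found by Wager et al. (2016). Theorem 2 then gives a converse. If an arbitrary distribution has these class probabilities and thinning leaves them unchanged, then $(X_\parallel,Y)$ must follow the Lévy model.

**Corollary 3.** *Suppose that Assumption 1 holds and that $\dim L=\min\{k-1,d\}$. Then thinning is fully efficient in the $k$-topic model with unknown topics and weights. The same is true if the topics are constrained to have a common unknown norm.*

*Proof.* The class probabilities depend on the parameters through
$$\big(c_i/c_1,\ \theta_i-\theta_1,\ \|\theta_i\|^2-\|\theta_1\|^2\big)_{i\le k}.$$
In either model, the kernel of the derivative of this map consists of the common translations of all topics by a vector $b\in L^\perp$. The rank is therefore locally constant, and we take $\beta$ to be local coordinates on the image. The Fisher information is nonsingular because the topics are distinct, and the derivatives of $\eta^\alpha$ grow at most linearly in $x$. Thus Theorem 1 applies.

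By Theorem 2, $\mathcal N$ consists of the square-integrable functions of $Z=X_\perp-\mathbb EX_\perp$. Let $\pi_i$ be the posterior probability of topic $i$ given $(X,Y)$; it depends only on $(X_\parallel,Y)$. The scores are centered linear combinations of the variables $\pi_i$ and the entries of $\pi_i(X-T\theta_i)$. By independence, $\mathbb E[\varphi\mid Z]$ is linear in $Z$.

On the other hand, $b\cdot Z$ is the score of the common translation by $b$. This direction lies in the kernel of $\dot\beta=\mathbb E[\varphi S^\top]$, so $\varphi$ is uncorrelated with $Z$. Hence $\mathbb E[\varphi\mid Z]=0$. ∎

**Remark 1.** Some condition on the topics is needed. In the plane, let class 1 have topics $\pm e_1$ and class 2 have topics $\pm e_2$, all with equal weight. For $s=\sinh X_1\sinh X_2$, a direct calculation gives
$$\mathbb E[s\mid A_t=x,Y=y]=e^{2(T-t)}\sinh x_1\sinh x_2$$
for both classes, so $s\in\mathcal N$. Moving the topic $e_1$ in the direction $e_2$ changes $\mathbb E s$ at the rate $\frac14Te^T\sinh T\neq0$. The score is therefore not orthogonal to $\mathcal N$. Since $\dot\beta$ is invertible here, thinning is not fully efficient.

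### 3.2 Arbitrary Distributions

We now let $P$ be any distribution. The next result shows that curvature of the class probabilities at a single point already constrains the whole law. Fix $t_0\in\mathcal T$, a point $x_0$ and a class $y$. Define the homogeneous polynomials
$$\sigma_n(\xi)=(\xi\cdot\nabla)^n\eta_y(t_0,x_0),\qquad n\ge1.$$
A vector $\xi\in\mathbb C^d$ is a common zero of these exactly when $\eta_y(t_0,\cdot)$ is constant along the complex line through $x_0$ in direction $\xi$.

**Theorem 4.**

*(a) If the $\sigma_n$ have no common zero other than $0$, then $\mathcal C(P)$ is finite-dimensional. If this already holds for $\sigma_1,\dots,\sigma_d$, then $\dim\mathcal C(P)\le d!$.*

*(b) If $\eta_y(t_0,\cdot)$ has a nondegenerate local maximum, then $\dim\mathcal C(P)=1$.*

*(c) In the Brownian model with unrestricted topics, $\dim\mathcal C(P)=1$ on a set of laws of $(\theta,Y)$ that is open and dense in total variation.*

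*Proof.* Let $\mathcal L=H+\nabla\log u\cdot\nabla$, so that $H(ug)=u\,\mathcal Lg$. By (3), $\mathcal L$ annihilates $w$, $\eta_y$ and $\eta_yw$. The product rule then gives
$$\nabla\eta_y\cdot\nabla w=0. \tag{4}$$

(a) Put $D_1=\nabla\eta_y\cdot\nabla$ and $D_{n+1}=\mathcal LD_n-D_n\mathcal L$. Every $D_n$ annihilates $w$. By induction, $D_n$ contains only spatial derivatives and has order at most $n$. Only the commutator with $\frac12\Delta$ raises the order, so the symbol of order $n$ is $(\xi\cdot\nabla)^n\eta_y$.

Let $w_*$ be the lowest nonzero homogeneous term in the Taylor series of $w(t_0,\cdot)$ at $x_0$. The lowest-order part of the equation $D_nw=0$ reads $\sigma_n(\nabla)w_*=0$. The polynomials satisfying all these equations form a space of the same dimension as
$$\mathbb C[\xi]/(\sigma_1,\sigma_2,\dots).$$
This dimension is finite by the Nullstellensatz. In the second case it is at most $d!$ by Bézout's theorem. Since $w(t_0,\cdot)$ is analytic and determines $Q$, filtering by the order of vanishing at $x_0$ gives the same bound for $\mathcal C(P)$.

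(b) By (4), $w(t_0,\cdot)$ is constant along the gradient flow of $\eta_y(t_0,\cdot)$. Every trajectory that starts near the maximum converges to it. Thus $w(t_0,\cdot)$ is constant on an open set, and hence everywhere.

(c) Under the Brownian model,
$$u_y(t_0,x)=\mathbb E\big[e^{\theta\cdot x-t_0\|\theta\|^2/2}\mathbf 1\{Y=y\}\big].$$
This function and its derivatives depend continuously on the law of $(\theta,Y)$, uniformly on compact sets. So the hypothesis of (b) is an open condition.

For density, first approximate the law by one with compact support. Then give a fixed small total mass, in equal parts, to a class 1 topic at $a$ and class 2 topics at $a\pm e_1,\dots,a\pm e_d$. As $\|a\|\to\infty$, the function $x\mapsto\eta_1(t_0,t_0a+x)$ converges in $C^2$ near the origin to $(1+C\sum_l\cosh x_l)^{-1}$ for some $C>0$. This limit has a nondegenerate maximum at $0$. ∎

In the plane, part (a) shows that $\dim\mathcal C(P)\le2$ as soon as one level curve of $\eta_y$ has nonzero curvature somewhere. The example in Remark 1 attains this bound.

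## 4 Dropout

We now turn to documents over a dictionary of $d\ge2$ words. In the Poisson topic model with equal information, the length of a document is independent of its topic and class, so we condition on the length being $N$. The number of possible count vectors is
$$M=\binom{N+d-1}{d-1}.$$
Dropout keeps each word with probability $\alpha$. The class probabilities given the retained words do not depend on $\alpha$, so a single dropout rate suffices. We allow any joint law $P$ of document and class.

**Theorem 5.** *For all $P$ outside a proper algebraic subset of the probability simplex,*
$$\dim\mathcal C(P)=\max\left\{1,\ M\left(1-\frac{(K-1)N}{d}\right)\right\}.$$

The proof is given in Appendix B. Without dropout, the class probabilities leave all $M$ document probabilities free. Dropout fixes exactly a fraction $(K-1)N/d$ of these dimensions, until only the normalizing constant is left.

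**Corollary 6.** *Let $P$ be as in Theorem 5. If $(K-1)N\ge d$, then thinning is fully efficient in every generative model through $P$. If the dimension in Theorem 5 exceeds one, then there are generative models through $P$ in which its relative efficiency is arbitrarily small.*

*Proof.* The first claim follows from Theorem 1. For the second, choose a nonzero $s\in\mathcal N$ of mean zero and a nonzero $s_0\perp\mathcal N$. In the model $P_\gamma=(1+\gamma(s_0+cs))P$ with $\beta=\gamma$, Theorem 1 gives the relative efficiency $\|s_0\|^2/(\|s_0\|^2+c^2\|s\|^2)$. Let $c\to\infty$. ∎

In the Poisson model every length occurs, so the Bayes rule on clean inputs contains the class probabilities of all excerpts. We describe a topic by its word frequencies $\mu$ in the simplex. To specify a typical nonparametric model, we give each class infinitely many topics with positive summable weights and then normalize. All topics and unnormalized weights are drawn independently from laws with densities.

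**Corollary 7.** *Almost surely, no other law of $(\mu,Y)$ yields the same function $\mathbb P[Y\mid X=x]$.*

*Proof.* The class probabilities at $x$ are proportional to the moments $\mathbb E[\mu^x\mathbf 1\{Y=y\}]$, both for Poisson documents and for excerpts of documents of length $N\ge|x|$.

Fix $N$. Almost surely, the multinomial laws of the first $M$ topics in each class are linearly independent. Given everything except the weights of these topics, the unnormalized joint law of documents of length $N$ and classes has a density on $\mathbb R^{KM}$. It therefore avoids the exceptional set of Theorem 5. Taking all $N\ge d/(K-1)$ determines every moment, and moments determine a measure on the simplex. ∎

## 5 Discussion

Lévy thinning was designed to pass hints about a generative model to a discriminative learner. We have shown that, for Gaussian noising and for dropout on long documents, these hints generically amount to the whole model. A learner that weights its thinned residuals well can then match generative maximum likelihood.

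This efficiency has a price. Under Theorem 2, class probabilities that are correct over a range of thinning levels commit us to the generative model in every direction that matters for classification. In the fully efficient case, the influence function of Procedure 1 converges to that of the MLE, so the two also share their first-order bias under small departures from the model. Any gain in robustness over generative modeling must come from leaving some hints unused, as one does when running plain logistic regression at a single $\alpha$.

Our efficiency results are asymptotic, and they give no bound on the number $J$ of residuals needed to approach the Cramér–Rao bound. A quantitative version would be useful. We also leave open the Gamma process, and dropout models with only a few topics, which may lie in the exceptional set of Theorem 5.

## Appendix A: Proof of Theorem 2

Products $P_\parallel\otimes R$ are compatible, because thinning acts independently on $X_\parallel$ and $X_\perp$, and $\eta$ depends only on $x_\parallel$.

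Conversely, let $Q$ be compatible and let $w$ be as in (3). Merge classes $2,\dots,K$ into a single class $0$. Then
$$Hv_0=Hv_1=0,\qquad u_1v_0=u_0v_1. \tag{5}$$
We will show that $(\theta_i-\theta_j)\cdot\nabla w=0$ for all $i,j$. The idea is to view multiplication by $f_i$ as a shift of frequencies. The heat equation confines the frequencies of $v_y$ to a paraboloid, and (5) forces shifted copies of them to cancel. Because $v_y$ may grow quickly, we define frequencies algebraically.

**Frequencies.** A polynomial $p$ in $\zeta=(\xi,\tau)\in\mathbb C^d\times\mathbb C$ acts on smooth complex functions on $\mathcal T\times\mathbb R^d$ as $p(\nabla,\partial_t)$. Dot products below are bilinear. In this notation, $H$ is the polynomial $\tau+\xi\cdot\xi/2$, and
$$H(\zeta+\zeta')=H(\zeta)+H(\zeta')+\xi\cdot\xi'. \tag{6}$$
Let $\operatorname{sp}(g)$ be the set of common zeros of the polynomials that annihilate $g$. Then $H$ vanishes on $\operatorname{sp}(v_y)$. With $a_i=(\theta_i,-\|\theta_i\|^2/2)$, we have $H(a_i)=0$ and
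$$\operatorname{sp}(f_ig)=\operatorname{sp}(g)+a_i .$$

Fix $\zeta\in\operatorname{sp}(v_0)\cup\operatorname{sp}(v_1)$. The functions $g$ with $\zeta\notin\operatorname{sp}(g)$ form a linear space, since we can multiply annihilating polynomials that do not vanish at $\zeta$. Let $[g]$ denote the class of $g$ modulo this space.

For $m\in\mathbb Z^k$, put $f^m=\prod_if_i^{m_i}$ and
$$\zeta_m=(\xi_m,\tau_m)=\zeta+\sum_im_ia_i.$$
Then $[f^{-m}g]\ne0$ if and only if $\zeta_m\in\operatorname{sp}(g)$. Assumption 1 says that, for $i\ne j$,
$$m\mapsto(\theta_i-\theta_j)\cdot\xi_m\ \text{ is injective on vectors with a given coordinate sum.} \tag{7}$$

In variables $z_1,\dots,z_k$, define the formal series and linear forms
$$\hat v_y=\sum_{m:\ \sum_im_i=0}[f^{-m}v_y]\,z^m,\qquad U_y=\sum_{i\in I_y}c_iz_i.$$
Multiplying the last identity in (5) by each $f^{-m}$ with $\sum_i m_i=1$ and taking classes gives
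$$U_1\hat v_0=U_0\hat v_1. \tag{8}$$
Every exponent $m$ that occurs in either series satisfies $H(\zeta_m)=0$.

**The series are finite.** Fix $i\in I_1$, and let $m$ occur in $\hat v_0$. In the coefficient of $z^{m+e_i}$ in (8), the term coming from $z_i$ is nonzero, so some other term must be nonzero too. Hence $m+e_i-e_j$ occurs in one of the series for some $j\ne i$. By (6),
$$(\theta_i-\theta_j)\cdot\xi_m=-H(a_i-a_j).$$
By (7), each $j$ accounts for at most one $m$. Thus $\hat v_0$ has finitely many terms, and by symmetry so does $\hat v_1$.

The forms $U_0$ and $U_1$ involve disjoint variables, so they are coprime in the ring of Laurent polynomials. Expand the coefficients of (8) in a basis and apply unique factorization. This gives a nonzero Laurent polynomial $\hat w$, with vector coefficients and exponents of sum $-1$, such that
$$\hat v_y=U_y\hat w,\qquad y=0,1.$$

**The quotient $\hat w$ has one term.** Let $\omega\in\mathbb R^k$ have rationally independent entries. Let $m$ maximize $\omega\cdot m$ among the exponents of $\hat w$. Let $i\in I_1$ and $j\in I_0$ index the largest entries of $\omega$ within their classes.

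Leading terms cannot cancel, so $m+e_i$ occurs in $\hat v_1$ and $m+e_j$ occurs in $\hat v_0$. Therefore
$$H(\zeta_m+a_i)=H(\zeta_m+a_j)=0,\qquad\text{and so}\qquad(\theta_i-\theta_j)\cdot\xi_m=0. \tag{9}$$
By (7), $m$ depends only on the pair $(i,j)$. Call it $m_{ij}$.

The continuous function $\omega\mapsto\max_m\omega\cdot m$ thus equals $\omega\cdot m_{ij}$ on the closed cone where $i$ and $j$ lead their classes. For distinct $i,i'\in I_1$, the cones for $(i,j)$ and $(i',j)$ meet in a set that spans the hyperplane $\omega_i=\omega_{i'}$. It follows that
$$m_{ij}-m_{i'j}=\kappa(e_i-e_{i'})$$
for an integer $\kappa$. Maximality of $m_{ij}$ on its cone gives $\kappa\ge0$.

Suppose that $\kappa>0$. By (9), $H$ vanishes at both points of each of the pairs
$$\{\zeta_{m_{ij}}+a_i,\ \zeta_{m_{i'j}}+a_{i'}\},\qquad\{\zeta_{m_{ij}}+a_j,\ \zeta_{m_{i'j}}+a_j\}.$$
The points in the first pair differ by $(\kappa+1)(a_i-a_{i'})$, and those in the second by $\kappa(a_i-a_{i'})$. Since $H$ is quadratic, its derivative in the direction $a_i-a_{i'}$ vanishes at both midpoints. Subtracting these two equations gives
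$$(\theta_i-\theta_{i'})\cdot(\theta_i+\theta_{i'}-2\theta_j)=0,$$
contrary to Assumption 1.

So $m_{ij}$ does not depend on $i$, and by symmetry it does not depend on $j$. The convex hull of the exponents of $\hat w$ has only one vertex. Hence $\hat w$ has a single exponent $m_*$.

**Conclusion.** Fix $b=\theta_{i_0}-\theta_{j_0}$ with $i_0\in I_1$ and $j_0\in I_0$. If $\zeta\in\operatorname{sp}(v_y)$, then the exponent $0$ occurs in $\hat v_y$, so $m_*=-e_i$ for some $i\in I_y$. By (9), $b\cdot\xi=b\cdot\theta_i$. As $\zeta$ was arbitrary, the polynomial
$$\prod_{i\in I_y}(b\cdot\xi-b\cdot\theta_i)$$
vanishes on $\operatorname{sp}(v_y)$. By the Nullstellensatz, a power of it annihilates $v_y$.

The numbers $b\cdot\theta_i$ are distinct. Decomposing into generalized eigenspaces of $b\cdot\nabla$, we obtain
$$v_y=\sum_{i\in I_y}c_if_ig_i,$$
where each $g_i$ is annihilated by a power of $b\cdot\nabla$. Each summand is a polynomial in $b\cdot\nabla$ applied to $v_y$, so $H(f_ig_i)=0$. Substituting in (5) gives
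$$\sum_{i\in I_1}\sum_{j\in I_0}c_ic_jf_if_j\,(g_i-g_j)=0.$$
These terms lie in generalized eigenspaces with eigenvalues $b\cdot(\theta_i+\theta_j)$, which are distinct by Assumption 1. Every term therefore vanishes, and all the $g_i$ equal $w$. Now
$$0=H(f_iw)=f_i\,(Hw+\theta_i\cdot\nabla w)$$
for every $i$, so $(\theta_i-\theta_j)\cdot\nabla w=0$ for all $i,j$.

Thus $w(t,x)$ depends on $x$ only through $x_\perp$. By (3), $Q^{t/T}$ is the product of the thinned $P_\parallel$ and a measure on $L^\perp$. Taking Fourier transforms and dividing by the Gaussian factor shows that $Q=P_\parallel\otimes R$, where $R$ is the $X_\perp$-marginal of $Q$. ∎

## Appendix B: Proof of Theorem 5

Let $\mathcal E=\{x\in\mathbb N^d:|x|\le N\}$, where $|x|=\sum_jx_j$. Put the words of the document in random order. Let $p_y(x)$ be the probability that $Y=y$ and that the document begins with one specified sequence having counts $x$. Then $p_y$ belongs to
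$$\mathcal U=\Big\{p\in\mathbb R^{\mathcal E}:\ p(x)=\sum_jp(x+e_j)\ \text{ whenever }|x|<N\Big\}.$$
The values at $|x|=N$ are free coordinates on $\mathcal U$, so signed measures on documents and classes correspond bijectively to $\mathcal U^K$.

Dropout produces $(x,y)$ with probability $p_y(x)$ times a positive factor that does not depend on $y$. We may assume that all $p_y(x)>0$. Writing products of vectors coordinatewise, (2) then gives
$$\mathcal C(P)\cong\{w\in\mathbb R^{\mathcal E}:\ wp_y\in\mathcal U\text{ for all }y\}. \tag{10}$$

Identify the unit vector at $x$ with the monomial $z_0^{N-|x|}z_1^{x_1}\cdots z_d^{x_d}$. Then $\mathcal W=\mathcal U^\perp$ is the space of forms of degree $N$ that are divisible by $z_0-z_1-\dots-z_d$. For $D\subseteq\mathcal E$, let $\mathcal W_D$ be the subspace of vectors supported in $D$, and put $c(D)=\dim\mathcal W_D$. With $\rho=N/(N+d)$, we have
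$$c(\mathcal E)=\rho|\mathcal E|,\qquad |\mathcal E|(1-K\rho)=M\Big(1-\frac{(K-1)N}d\Big). \tag{11}$$
The second quantity is the number of unknowns in (10) minus the number of equations. We must show that there are no unexpected dependencies among the equations. We first show that they cannot concentrate on a small set.

**Lemma 8.** *For every $D\subseteq\mathcal E$, we have $c(D)\le\rho|D|$. If $N\le d$ and $\emptyset\ne D\ne\mathcal E$, then $c(D)\le\rho(|D|-1)$.*

*Proof.* The span of the monomials in $D$ is invariant under rescaling the variables. Hence, for any linear form with nonzero coefficients, the multiples of that form in the span have dimension $c(D)$.

We use the theorem on generic initial ideals in characteristic zero (Eisenbud, 1995, Section 15.9). After a generic linear change of variables, the leading monomials of a space of forms make up a *strongly stable* set. This means that the set is closed under replacing a factor $z_j$ by $z_i$ with $i<j$.

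Apply this to our span, in reverse lexicographic order with $z_0>\dots>z_d$. In this order, a form is divisible by $z_d$ exactly when its leading monomial is. We obtain a strongly stable set of $|D|$ monomials, of which $c(D)$ are divisible by $z_d$.

Let $\ell=N+d$. Encode $z_{i_1}\cdots z_{i_N}$, where $i_1\le\dots\le i_N$, by the subset $\{i_1+1,\dots,i_N+N\}$ of $\{1,\dots,\ell\}$. The resulting family $\mathcal B$ is closed under replacing an element of a set by a smaller one not in the set. If $n_i$ members contain $i$, then $n_1\ge\dots\ge n_\ell=c(D)$. Therefore
$$N|D|-\ell\,c(D)=\sum_i(n_i-n_\ell)\ge0, \tag{12}$$
which is the first claim. For the second, we must show that this sum is at least $N$.

Call $B\in\mathcal B$ a *witness for $i$* if $i\in B$, $\ell\notin B$, and exchanging $i$ for $\ell$ takes $B$ out of $\mathcal B$. There are $n_i-n_\ell$ such witnesses. If there are none, then $\mathcal B$ is invariant under the transposition of $i$ and $\ell$. As $\mathcal B$ is neither empty nor the family of all $N$-sets, there is a largest $j$ with $n_j>n_\ell$.

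If $j\ge N$, the sum in (12) is at least $N$. Suppose that $j<N$. The family is invariant under permutations of $\{j+1,\dots,\ell-1\}$, a set of size $q\ge d\ge N$. A witness for $j$ has $a$ elements in this set, where $1\le N-j\le a\le N-1<q$. Permuting them gives $\binom qa\ge q\ge N$ witnesses for $j$. ∎

Next, for nonempty $D\subseteq\mathcal E$ and $p\in\mathcal U^K$, consider the linear map
$$\Phi_D(p):\mathcal W_D^K\to\mathbb R^D,\qquad(\lambda_y)_y\mapsto\sum_yp_y\lambda_y .$$
Let $\mathcal S(D)$ be its kernel, which records the dependencies among the equations supported in $D$. Let $\mathcal K(D)$ be the orthogonal complement of its image, which consists of their solutions. Thus $\mathcal K(\mathcal E)$ is the space in (10), every $\mathcal K(D)$ contains the constants, and
$$\dim\mathcal K(D)-\dim\mathcal S(D)=|D|-Kc(D). \tag{13}$$
Outside a proper algebraic cone in $\mathcal U^K$, each of the maps $\Phi_D(p)$ has the largest rank that it attains on $\mathcal U^K$. Fix such a $p$.

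**Lemma 9.** *There is a partition $D_1,\dots,D_m$ of $\mathcal E$ such that $\dim\mathcal K(D_i)=1$ for all $i$ and $\mathcal S(\mathcal E)=\bigoplus_i\mathcal S(D_i)$.*

*Proof.* Let $w\in\mathcal K(D)$, $\lambda\in\mathcal S(D)$ and $p'\in\mathcal U^K$. The vector $\Phi_D(p')\lambda$ lies in the image of $\Phi_D(p)$, since otherwise $\Phi_D(p+\varepsilon p')$ would have larger rank for small $\varepsilon\ne0$. Hence
$$\sum_y\langle p'_y,w\lambda_y\rangle=0.$$
As $p'$ is arbitrary, each $w\lambda_y$ belongs to $\mathcal W_D$. Also $\sum_yp_yw\lambda_y=0$. So $\mathcal S(D)$ is closed under multiplication by $w$, and therefore by every polynomial in $w$.

These polynomials include the indicators of the level sets of $w$. Consequently, $\mathcal S(D)$ is the direct sum of the spaces $\mathcal S(D')$ over the level sets $D'$. Start from $\mathcal E$, and split a part in this way whenever it carries a nonconstant solution. The process ends with the required partition. ∎

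**The case $N\le d$.** Apply (13) to $\mathcal E$ and to each part in Lemma 9, and use (11). This gives
$$\dim\mathcal C(P)=\sum_{i=1}^m\Big(1-K\big(\rho|D_i|-c(D_i)\big)\Big).$$
If $m=1$, the dimension is one. If $m\ge2$, Lemma 8 bounds the sum by $m(1-K\rho)$. Since the dimension is positive, this forces $K\rho<1$, and the sum is at most $|\mathcal E|(1-K\rho)$. In both cases,
$$\dim\mathcal C(P)\le\max\{1,|\mathcal E|(1-K\rho)\}.$$
The reverse inequality follows from (13) and the constant solutions. By (11), the theorem holds for $N\le d$.

**The case $N>d$.** We show by induction on $N$ that generically the only solutions of (10) are constants. The case $N=d$ has just been proved.

Consider the matrix that sends a function $g$ on $\{|x|=N\}$ to the function $\sum_jg(x+e_j)$ on $\{|x|=N-1\}$. Its rows are independent, and they span the multiples of $z_1+\dots+z_d$ among the forms of degree $N$ in $d$ variables. In particular, restriction to $\{|x|\le N-1\}$ maps $\mathcal U$ onto the corresponding space for length $N-1$.

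By induction, for generic $p$ every solution $w$ is therefore constant on $\{|x|\le N-1\}$. After subtracting this constant, we have
$$\sum_jp_y(x+e_j)\,w(x+e_j)=0\qquad\text{for }|x|=N-1\text{ and all }y. \tag{14}$$
It remains to show that (14) generically forces $w=0$. For this it suffices to find one $p\in\mathcal U^K$ for which it does.

Put $\rho'=N/(N+d-1)\ge1/2$. The row space of our matrix has dimension $\rho'M$. Let $F$ be any set of columns. By the first part of Lemma 8 in $d$ variables, where the signs in the linear form are immaterial, the vectors in the row space that vanish on $F$ have dimension at most $\rho'(M-|F|)$. So $F$ has rank at least $|F|/2$.

A finite family of vectors in which every subfamily has rank at least half its size is a union of two linearly independent families (Horn, 1955). Split the columns in this way. On $\{|x|=N\}$, let $p_1$ and $p_2$ be the indicators of the two families. Then (14) forces $w=0$, which completes the induction. ∎
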